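# Optimal Confidence Bands for a Shape Curve and its Derivatives under an Arbitrary Bounded Scale Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiparameter local likelihood bands of Claeskens and Van Keilegom assume that every parameter curve is smooth. We find the exact cost of dropping this assumption for the scale curve in gamma regression and in heavy-tailed generalized Pareto regression. The design is random, the shape curve $\theta$ lies in a known Hölder ball, and the scale is any function between two known positive constants. Bands for $\theta$ and its derivatives then keep the usual power of $n$. The sample size at $x$ is, however, divided by a factor of order $(\log n)^{\theta(x)}$ in the gamma model and $(\log n)^{2\theta(x)}$ in the Pareto model. We prove a lower bound for all bands and attain it, including its constant, which involves a complete elliptic integral. The exact asymptotic minimax risk for a constant shape is also obtained.

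*Key Words:* Confidence band; Estimating equation; Incidental parameters; Minimax constant; Scale mixture; Zolotarev problem.

*AMS subject classifications.* Primary 62G15; secondary 62C20, 62G08.

## 1 Introduction

Local likelihood allows several parameters of a response distribution to vary with a covariate (Aerts and Claeskens, 1997). A typical application is to the shape and scale of an extreme value model (Davison and Ramesh, 2000; Beirlant and Goegebeur, 2004). Claeskens and Van Keilegom (2003, Theorem 3.1) construct confidence bands for each parameter curve and its derivatives. They require the same smoothness of all curves, even when only one is of interest.

We ask how much of their result survives when the nuisance curve has no smoothness at all. Each observation then carries its own scale, which cannot be estimated. We consider the gamma and generalized Pareto models, with a shape curve $\theta$ in a known Hölder ball of order $\beta$ and a scale in a known interval whose endpoints have ratio $R\in(1,\infty)$. The minimax half-width of a band for $\theta^{(j)}$, $j<\beta$, turns out to be of order

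$$\left\{(\log n)^{1+q\theta(x)}/n\right\}^{(\beta-j)/(2\beta+1)},$$

with $q=1$ in the gamma model and $q=2$ in the Pareto model. The exponent of the logarithm thus depends on the value of the unknown curve. The ratio $R$ affects only the constant, which we determine. It follows that the order of width in Claeskens and Van Keilegom (2003) remains attainable if and only if the largest allowed shape is at most $(2j+1)/\{q(\beta-j)\}$.

Rough nuisance curves have mostly been studied under some positive smoothness. Wang, Brown, Cai and Levine (2008) and Shen, Gao, Witten and Han (2020) show that estimating a variance function loses a power of $n$ once the Hölder exponent of the mean falls below $\beta/(4\beta+2)$. Bonhomme, Jochmans and Weidner (2024), building on the projected scores of Waterman and Lindsay (1996), obtain estimating equations that are orthogonal to any fixed order. These need a nuisance estimator converging at a polynomial rate, and here there is none.

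Closer to our setting are the mixture models of Kiefer and Wolfowitz (1956). Their efficient information can vanish (Ishwaran, 1999), and Ishwaran (1996) obtains polynomial rates slower than $n^{-1/2}$ for Weibull mixtures under moment conditions. To our knowledge, neither the logarithmic exponents nor the constants below were known, even for a constant shape.

The passage from an information number to an exact constant in supremum norm follows Korostelev (1993) and Donoho (1994); see Gaïffas (2007) for random design. Our main work is to find the number that replaces the Fisher information. We combine convex duality with a maximum principle, as Polyanskiy, Suresh and Wu (2017) did for a different mixture problem. The estimating equations use rational functions of the kind that solve Zolotarev's problem asymptotically (Gonchar, 1969).

Section 2 states the main results and Section 3 gives three consequences. All proofs are in Section 4.

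## 2 Main Results for Two Shape–Scale Models

Let $G_a$ be a standard gamma variable with shape $a$, and let $U$ be an independent standard exponential variable. The two families are

$$\text{(G)}\quad Y=sG_a,\qquad f_{a,s}(y)=\frac{y^{a-1}e^{-y/s}}{s^a\Gamma(a)},$$

$$\text{(P)}\quad Y=sG_a/U,\qquad f_{a,s}(y)=\frac{as\,y^{a-1}}{(s+y)^{a+1}}.$$

In (P) we have $P(1/Y>y)=(1+sy)^{-a}$, so $1/Y$ is generalized Pareto with extreme value index $1/a$. Using the reciprocal response lets us treat both models together.

We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$, where $Y$ given $X=x$ has density $f_{\theta(x),\eta(x)}$. For $\beta>0$ put $p=\lceil\beta\rceil-1$, $\rho=\beta/(2\beta+1)$ and

$$[g]_\beta=\sup_{x\ne x'}|g^{(p)}(x)-g^{(p)}(x')|/|x-x'|^{\beta-p}.$$

Every result concerns model (G) or (P), and we use the following conditions.

**(R0)** The design density $f_X$ is continuous and positive on its support $[0,1]$. The set $B\subset(0,1)$ is a compact interval of positive length.

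**(R1)** The shape $\theta$ belongs to the class $\Sigma$ of functions $[0,1]\to[a_1,a_2]$ with $[\theta]_\beta\le L$, where $0<a_1<a_2<\infty$ and $L>0$.

**(R2)** The scale $\eta$ belongs to the class $\mathcal H$ of all measurable functions $[0,1]\to[1/R,1]$, where $1<R<\infty$.

The upper bound one in (R2) is a choice of units. The constants $a_1,a_2,\beta,L,R$ are known, while $f_X$ need not be.

Put $(q,k)=(1,1/(2R-1))$ in model (G) and $(q,k)=(2,R^{-1/2})$ in model (P). Let

$$\mathbf K=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}},\qquad c_R=\frac1{2k\mathbf K},$$

and define

$$V(a,A)=\frac{a\,(c_RA)^a}{\Gamma(a)}\ \text{ in (G)},\qquad V(a,A)=\frac{(c_RA)^{2a}}{\Gamma(a)^2}\ \text{ in (P)}.$$

### 2.1 Information in a Scale Mixture

The first two lemmas show that $1/V(a,A)$ acts as the information per observation when the shape is wanted to accuracy $e^{-A}$.

**Lemma 2.1** *Fix $a>0$. As $A\to\infty$, there are signed measures $\nu$ on $[1/R,1]$, with total mass zero and total variation $\|\nu\|\le2e^A$, such that*

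$$\int\Big(\partial_af_{a,1}-\int f_{a,s}\,d\nu(s)\Big)^2\frac{dy}{f_{a,1}}\le\frac{1+o(1)}{V(a,A)}.$$

**Lemma 2.2** *Let $\varepsilon>0$, and put $H(y)=e^{y/2}$ in (G) and $H(y)=y^{-a_1/8}$ in (P). For some $C$ and all large $A$ there are functions $\psi_a(y)$, twice continuously differentiable in $a\in[a_1/2,2a_2]$, such that*

*(i) $|\partial_a^i\psi_a(y)|\le A^CH(y)$ for $i=0,1,2$;*

*and, for all $a\in[a_1,a_2]$ and $s\in[1/R,1]$,*

*(ii) $|E_{a,s}\psi_a|\le e^{-A}$;*

*(iii) $E_{a,s}\psi_a^2\le(1+\varepsilon)s^{-a}/V(a,A)$ and $E_{a,s}\partial_a\psi_a\ge(1-\varepsilon)s^{-a}/V(a,A)$.*

These yield a least favourable family and an estimator, respectively.

**Lemma 2.3** *Fix $a,\tau,\varepsilon>0$. For large $n$ there are probability measures $\pi_t$ on $[1/R,1]$, affine in $t\in[-n^{-\tau},n^{-\tau}]$, such that the family $p_t=\int f_{a+t,s}\,d\pi_t(s)$ has Fisher information at most $(1+\varepsilon)/V(a,\tau\log n)$ at every $t$. Moreover, $p_t(y)/f_{a+t,1}(y)\to1$ uniformly in $t$ and $y$.*

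**Lemma 2.4** *Fix $\varepsilon>0$ and $\tau\in(1/2,1]$. There are constants $c\in(0,1/4)$ and $C$, and estimators $\hat a_N\in[a_1/2,2a_2]$, with the following property for all large $N$. Let $a\in[a_1,a_2]$, and let $Y_1,\dots,Y_N$ be a sample from any mixture of densities $f_{a',s}$ with $a'\in[a_1,a_2]$, $|a'-a|\le1/N$ and $s\in[1/R,1]$. Then*

$$|E\hat a_N-a|\le\frac{(\log N)^C}{N^\tau},\qquad E(\hat a_N-a)^2\le(1+\varepsilon)\frac{V(a,\tau\log N)}N,$$

*and $P(|\hat a_N-a|>3N^{-c})\le\exp(-N^c)$.*

### 2.2 Optimal Confidence Bands

For $j=0,\dots,p$, let

$$D_j=\sup\{g^{(j)}(0):\ \|g\|_{L^2(\mathbb R)}\le1,\ [g]_\beta\le1\}.$$

This is the optimal recovery constant of Donoho (1994). For $\beta\le1$, $D_0=\{(\beta+1)(2\beta+1)/(4\beta^2)\}^\rho$. We need the following form of the known duality between extremal functions and kernels.

**Lemma 2.5** *Let $\varepsilon>0$ and $j\le p$.*

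*(i) Some compactly supported $g$ has $\|g\|_2<1$, $[g]_\beta<1$ and $g^{(j)}(0)>(1-\varepsilon)D_j$.*

*(ii) There are $T>0$, $K_j\in C_c^\infty(-T,T)$ and $b_j\ge0$ such that $\|K_j\|_2+b_j\le(1+\varepsilon)D_j$, and $|\int K_jg-g^{(j)}(0)|\le b_j[g]_\beta$ for all $g$ on $[-T,T]$ with $[g]_\beta<\infty$.*

Define a bandwidth and a half-width by

$$h_n(x,a)=\left\{\frac{2V(a,\rho\log n)\log n}{(2\beta+1)L^2nf_X(x)}\right\}^{1/(2\beta+1)},\qquad w_{nj}(x)=D_jL\,h_n(x,\theta(x))^{\beta-j}.$$

**Theorem 2.1** *Assume (R0)–(R2). For $j\le p$ and $0<\varepsilon<1$,*

$$\sup_{T_n}\ \inf_{\theta\in\Sigma,\,\eta\in\mathcal H}P_{\theta,\eta}\big\{|T_n(x)-\theta^{(j)}(x)|\le(1-\varepsilon)w_{nj}(x)\ \text{for all }x\in B\big\}\to0,$$

*where the supremum is over all estimators. The same holds if $\mathcal H$ is restricted to its infinitely differentiable members.*

Since $B$ and $[a_1,a_2]$ may be replaced by subintervals, the bound applies near every location and every value of the shape.

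Call a band *honest* if its coverage is at least $1-\alpha-o(1)$ uniformly over $\Sigma\times\mathcal H$, where $0<\alpha<1$. Taking $T_n$ to be the centre of the band gives the next result.

**Corollary 2.1** *Assume (R0)–(R2) and let $0<\varepsilon<1$. If an honest band for $\theta^{(j)}$ over $B$ has half-width $\hat w(x)$, then*

$$\liminf_{n\to\infty}\ \sup_{\theta,\eta}P_{\theta,\eta}\{\hat w(x)>(1-\varepsilon)w_{nj}(x)\ \text{for some }x\in B\}\ge1-\alpha.$$

To attain the bound, fix $\varepsilon\in(0,1/4)$ and $\rho'>\rho$. Divide $[0,1]$ into cells of length $\ell=1/\lceil n^{1-\rho'}\rceil$. Let $N(x)$ be the number of observations in the cell containing $x$. Let $Z(x)$ be the estimator of Lemma 2.4, with $\tau=1$, computed from that cell. Obtain $\hat h=\hat h(x)$ from $h_n(x,a)$ by substituting $Z(x)$ for $a$ and $N(x)/(n\ell)$ for $f_X(x)$. Put

$$\hat\theta_j(x)=\hat h^{-j-1}\int K_j\Big(\frac{u-x}{\hat h}\Big)Z(u)\,du,\qquad \hat w_j(x)=(1+5\varepsilon)D_jL\hat h^{\beta-j}.$$

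Where these expressions are undefined they may be given any value.

**Theorem 2.2** *Assume (R0)–(R2), and take $\rho'$ sufficiently close to $\rho$. With probability tending to one uniformly over $\Sigma\times\mathcal H$,*

$$|\hat\theta_j(x)-\theta^{(j)}(x)|\le\hat w_j(x)\le(1+6\varepsilon)w_{nj}(x)\qquad\text{for all }x\in B,\ j=0,\dots,p.$$

Thus $w_{nj}$ is the exact asymptotic minimax half-width at every confidence level.

## 3 Applications and Extensions

### 3.1 Comparison with Local Likelihood Bands

Let $p$ be odd and $\beta=p+1$. Condition (H1b) of Claeskens and Van Keilegom (2003) requires $nh^{2\beta+1}\log n\to0$. Their band has half-width of order $\{\log n/(nh^{2j+1})\}^{1/2}$. This exceeds

$$r_{nj}=n^{-(\beta-j)/(2\beta+1)}(\log n)^{(\beta+j+1)/(2\beta+1)}$$

by a factor that may diverge arbitrarily slowly.

**Corollary 3.1** *Assume (R0)–(R2). If $qa_2\le(2j+1)/(\beta-j)$, some honest band for $\theta^{(j)}$ has maximal half-width $O_P(r_{nj})$, uniformly over $\Sigma\times\mathcal H$. Otherwise there is $\delta>0$ such that every honest band has maximal half-width above $r_{nj}(\log n)^\delta$, with probability at least $1-\alpha-o(1)$, along some sequence in $\Sigma\times\mathcal H$.*

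For local linear gamma regression, the critical shape is $1/2$ for the curve and $3$ for its derivative. The comparison concerns width only. Our bands are conservative and use $L$ and $R$, whereas the local likelihood bands have asymptotically exact level.

### 3.2 A Constant Shape

**Theorem 3.1** *Assume (R0) and (R2), and let $\theta\equiv a$ be known to be constant. Then*

$$\inf_{\hat a}\ \sup_{a\in[a_1,a_2],\,\eta\in\mathcal H}\frac{nE_{a,\eta}(\hat a-a)^2}{V(a,\frac12\log n)}\to1.$$

A shape can therefore be estimated at nearly the parametric rate with one observation per unknown scale. The logarithmic loss is present however close $R>1$ is to one.

### 3.3 Scales Not Bounded Away from Zero

The lower limit in (R2) cannot be removed. By the beta–gamma identity, $f_{a_1,1}$ is the mixture of the densities $f_{a_2,s}$ with $s\sim\mathrm{Beta}(a_1,a_2-a_1)$. Suppose that a band for $\theta$ is honest over all scale curves with values in $(0,1]$. By Lemma 4.1 below, when $\theta\equiv a_1$ and $\eta\equiv1$ it contains both constants $a_1$ and $a_2$ with probability at least $1-2\alpha-o(1)$.

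## 4 Regularity Properties and Proofs

Constants $C$ may change from line to line. Events involving all $x\in B$ are given outer probability if necessary. Put $\kappa=(c_RA)^q$, and let $\gamma_a=1$ in (G) and $\gamma_a=\Gamma(a+1)$ in (P). In both models,

$$1/V(a,A)=\gamma_a\Gamma(a)/(a\kappa^a).$$

**Properties**

The following hold uniformly for $a$ in compact subsets of $(0,\infty)$.

**(P1)** For $s\le1$, $f_{a,s}\le s^{-a}f_{a,1}$. For $s\in[1/R,1]$, the ratio $f_{a,s}/f_{a,1}$ has a bounded derivative in $a$. The score $S_a=\partial_a\log f_{a,1}$ satisfies $|S_a|\le C(1+|\log y|)$ and $|\partial_aS_a|\le C$. Both tails of $\log Y$ decrease at least exponentially.

**(P2)** The function $y^{1-a}f_{a,1}(y)$ is decreasing, and equals $\gamma_a\{1+O(y)\}/\Gamma(a)$ as $y\to0$.

**(P3)** If $\psi\in L^2(f_{a,1})$ and $m(s)=E_{a,s}\psi$, then for $s\le1$,

$$\int\psi\,\partial_af_{a,s}\,dy=\int_0^1\frac{u^{a-1}}{1-u}\{m(s)-m(su)\}\,du.$$

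The first two are read off from the densities. For (P3) in model (G), the substitution $v=1/u-1$ and the Frullani and Dirichlet integrals give

$$\int_0^1\frac{u^{a-1}}{1-u}\Big\{1-\frac{f_{a,su}(y)}{f_{a,s}(y)}\Big\}du=\int_0^\infty\frac{(1+v)^{-a}-e^{-vy/s}}v\,dv=\log\frac ys-\frac{\Gamma'(a)}{\Gamma(a)}.$$

The absolute integral is at most $C(1+|\log(y/s)|)$, so Fubini's theorem applies. Model (P) follows by conditioning on $U$.

**Lemma 4.1** *Fix $n$ and $\theta$. Let $\pi_x$, $x\in[0,1]$, be probability measures on an interval $J\subset(0,\infty)$, continuous in $x$ in total variation. Let $\bar P$ be the law of the sample when $Y$ given $X=x$ has density $\int f_{\theta(x),s}\,d\pi_x(s)$. Then $\bar P$ is a total variation limit of mixtures of laws $P_{\theta,\eta}$ with $\eta$ infinitely differentiable and $J$-valued.*

**Proof.** Split $[0,1]$ into equal intervals. Let $\eta$ be constant on each, with independent values drawn from $\pi_x$ at the midpoints. As the mesh tends to zero, so does the probability that two design points share an interval. By continuity of $\pi_x$, the mixture converges to $\bar P$. Each step function can be smoothed on a set of arbitrarily small measure. □

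For $\operatorname{Re}z\ge0$ define

$$\Phi(z)=\int_k^1\log\Big|\frac{x+z}{x-z}\Big|\,d\mu(x),\qquad d\mu(x)=\frac{dx}{\pi\mathbf K\sqrt{(x^2-k^2)(1-x^2)}}.$$

**Lemma 4.2** *(i) The function $\Phi$ is bounded, continuous, and harmonic off $[k,1]$. It equals one on $[k,1]$. Also $\Phi(z)\ge2c_Rz$ on $[0,k]$, and $\Phi(z)\le C\operatorname{Re}z$ when $\operatorname{Re}z\le k/2$.*

*(ii) There are products $\Pi_A(z)=\prod_i(x_i-z)/(x_i+z)$ of $O(A)$ factors, with $x_i\in[k,1]$, such that*

$$\max_{[k,1]}|\Pi_A|\le e^{-A+o(A)},\qquad \Pi_A\big(z/(c_RA)\big)\to e^{-2z}\ \text{ locally uniformly}.$$

*On $\operatorname{Re}z\ge0$ they satisfy $|\Pi_A|\le1$ and $|\Pi_A'|\le CA$.*

**Proof.** (i) Continuity holds because $\mu$ has a density in $L^{3/2}$, and $\Phi$ vanishes at infinity. In the open first quadrant, $\Phi$ is the real part of an analytic function with derivative

$$\int\frac{2x}{x^2-z^2}\,d\mu(x)=\frac1{\mathbf K\sqrt{(k^2-z^2)(1-z^2)}}.$$

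This identity is the Stieltjes transform of the arcsine law, in the variable $x^2$. The derivative increases from $2c_R$ on $[0,k)$, has integral one over that interval, and is purely imaginary on $(k,1)$. Since $\Phi(0)=0$, the claims on the real axis follow. The last bound follows from $|x+z|^2=|x-z|^2+4x\operatorname{Re}z$.

(ii) Choose the $x_i$ so that $A^{-1}\sum\delta_{x_i}\to\mu$ weakly. Truncate the kernel defining $\Phi$ at height $M$, which makes it continuous on $[k,1]^2$. The truncated discrete potentials then converge uniformly on $[k,1]$. By Dini's theorem their limit increases uniformly to one as $M\to\infty$. This proves the first claim.

The displayed identity at $z=0$ gives $\int x^{-1}d\mu=c_R$. Hence $\sum1/x_i\sim c_RA$, which proves the second claim. Finally, on the half-plane each factor is bounded by one and its derivative by $2/k$. □

From now on $z=s/(2-s)$ in (G) and $z=\sqrt s$ in (P). In both models, $s\in[1/R,1]$ corresponds to $z\in[k,1]$.

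We also put $\Lambda(x)=e^{-x}$ in (G) and $\Lambda(x)=Ee^{-x/U}$ in (P), so that $\int_0^\infty x^{a-1}\Lambda(x)\,dx=\gamma_a\Gamma(a)$. In (P), $\Lambda(x)=2\sqrt x\,\mathsf K_1(2\sqrt x)$, where $\mathsf K_1$ is the modified Bessel function. Its standard integral representation gives

$$\Lambda(v^2t)=v\int_{2\sqrt t}^\infty e^{-vr}\frac{r\,dr}{\sqrt{r^2-4t}},\qquad v>0.\tag{4.1}$$

**Proof of Lemma 2.1.** In $L^2(f_{a,1})$, let $\mathcal C$ be the closure of the convex set of functions $\int(f_{a,s}/f_{a,1})\,d\nu(s)$, with $\nu$ as in the lemma. Let $\Delta$ be the distance from $S_a$ to $\mathcal C$. We must show that $\limsup\Delta^2V(a,A)\le1$, and may assume $\Delta>0$.

*Step 1: duality.* Let $\psi$ be the residual of the projection of $S_a$ on $\mathcal C$, scaled to have norm one. It has mean zero, and $\langle\psi,\phi\rangle\le\langle\psi,S_a\rangle-\Delta$ for all $\phi\in\mathcal C$. Take $\phi=0$ and $\phi=\pm e^A(f_{a,s}/f_{a,1}-1)$. With $m(s)=E_{a,s}\psi$ and (P3), we obtain

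$$\Delta\le-\int_0^1\frac{s^{a-1}m(s)}{1-s}\,ds,\qquad\max_{[1/R,1]}|m|\le Ce^{-A}.\tag{4.2}$$

*Step 2: small scales.* As a function of $z$, $m$ extends analytically to $\operatorname{Re}z>0$, with $|m|^2\le\int|f_{a,s}|^2/f_{a,1}$. In (G) this integral equals $\{|1+z|^2/(4\operatorname{Re}z)\}^a$. In (P) we have $|s+y|\ge(|s|+y)\operatorname{Re}z/|z|$ and $f_{a,|s|}/f_{a,1}\le\max(|s|^{-a},|s|)$, so

$$|m|\le\max(|z|^{-a},|z|)\,(|z|/\operatorname{Re}z)^{a+1}.$$

In both models, therefore, $|m|\le C\kappa^{a/2}|Az|^{a+2}$ on $\operatorname{Re}z\ge1/A$.

The function $\log|m/(Az)^{a+2}|+A\Phi(z)$ is subharmonic and bounded above on $\{\operatorname{Re}z>1/A\}\setminus[k,1]$. By (4.2) and Lemma 4.2(i), it is at most $\log(C\kappa^{a/2})$ at every finite boundary point. The maximum principle extends this bound to the whole domain.

We use this for real $z\in[1/A,k]$, together with $\Phi(z)\ge2c_Rz$. For $z<1/A$ we use $|m(s)|\le s^{-a/2}$, which follows from (P1). The result is

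$$\kappa^{-a/2}|m(\sigma/\kappa)|\le C(\sigma^{-a/2}+\sigma^{a+2})\exp(-q\sigma^{1/q}),\qquad0<\sigma\le\kappa/R.\tag{4.3}$$

*Step 3: the limit.* The functions $\tilde\psi(v)=\kappa^{-1/2}\psi(v/\kappa)f_{a,1}(v/\kappa)^{1/2}$ have norm one in $L^2(0,\infty)$. Pass to a subsequence that attains the upper limit of $\Delta^2V$ and along which $\tilde\psi$ converges weakly. We have

$$\kappa^{-a/2}m(\sigma/\kappa)=\int\tilde\psi(v)\,\frac{f_{a,\sigma}(v)}{\{\kappa^{a-1}f_{a,1}(v/\kappa)\}^{1/2}}\,dv.$$

The fraction is square integrable for large $\kappa$ and, by (P2), decreases in $\kappa$. It therefore converges in $L^2$. Its limit is $e_\sigma$ in (G) and $\gamma_a^{-1/2}Ee_{\sigma/U}$ in (P), where

$$e_\sigma(v)=\sigma^{-a}e^{-v/\sigma}\{v^{a-1}/\Gamma(a)\}^{1/2}.$$

Now $\langle e_\sigma,e_{\sigma'}\rangle=(\sigma+\sigma')^{-a}$, and the functions $e^{-\sigma t}\{t^{a-1}/\Gamma(a)\}^{1/2}$ have the same inner products. The two closed spans are thus isometric. Hence, for some $g$ with $\|g\|_2\le1$,

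$$\kappa^{-a/2}m(\sigma/\kappa)\to M(\sigma)=\{\gamma_a\Gamma(a)\}^{-1/2}\int_0^\infty g(t)t^{(a-1)/2}\Lambda(\sigma t)\,dt.$$

*Step 4: the support of $g$.* We recall a classical fact. If $\int_0^\infty\phi(r)e^{-vr}dr$ converges absolutely for $v>0$ and is $O(e^{-bv})$ as $v\to\infty$, then $\phi=0$ almost everywhere on $(0,b)$. Indeed, $\int_0^b\phi(r)e^{v(b-r)}dr$ is entire of exponential type, and is bounded on the closed left half-plane and the positive axis. By the Phragmén–Lindelöf and Liouville theorems it is constant, and its limit at $-\infty$ is zero.

By (4.3), we may apply this fact with every $b<q$. In (G) it shows directly that $g=0$ on $(0,1)$. In (P), using (4.1), it shows that

$$\int_0^{r^2/4}g(t)t^{(a-1)/2}(r^2-4t)^{-1/2}dt=0\quad\text{for almost all }r<2.$$

Abel's transform is injective, so again $g=0$ on $(0,1)$.

*Step 5: conclusion.* Since $m(1)=0$, the first bounds of Step 2 and Cauchy's estimate give $|m(s)|\le C(1-s)$ on $[1/R,1]$. With (4.2), this shows that the interval $[1/R,1]$ contributes $O(e^{-A/2})$ to the integral there. On the remaining interval, (4.3) allows dominated convergence. Therefore

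$$\limsup\kappa^{a/2}\Delta\le\Big|\int_0^\infty\sigma^{a-1}M(\sigma)\,d\sigma\Big|=\{\gamma_a\Gamma(a)\}^{1/2}\Big|\int_1^\infty g(t)t^{-(a+1)/2}dt\Big|.$$

By the Cauchy–Schwarz inequality this is at most $\{\gamma_a\Gamma(a)/a\}^{1/2}$. □

**Proof of Lemma 2.2.** We construct $\psi_a$ satisfying (i) and (ii) such that $m(s)=E_{a,s}\psi_a$, $0<s\le1$, does not depend on $a$. We also arrange that, uniformly in $a$,

$$|m(s)|+s|m'(s)|\le C_x(\kappa s)^{-x}\quad\text{for every }x>0,\tag{4.4}$$

$$E_{a,1}\psi_a^2\le\frac{1+o(1)}{V(a,A)},\qquad\int_0^1v^{a-1}m(v)\,dv\ge\frac{1-\varepsilon/2}{V(a,A)}.\tag{4.5}$$

These imply (iii). Its first part follows from (P1). For the second, differentiate $E_{a,s}\psi_a=m(s)$ in $a$ and use (P3):

$$E_{a,s}\partial_a\psi_a=\int_0^1\frac{u^{a-1}}{1-u}\{m(su)-m(s)\}\,du=s^{-a}\int_0^1v^{a-1}m(v)\,dv+O(\kappa^{-a-1}).$$

In the last step we discard the range $u>1/2$ and the term $m(s)$, replace $1/(1-u)$ by one, and extend the integral to $u\le1/s$. By (4.4), each operation costs $O(\kappa^{-a-1})$.

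*Model (G).* We may round $\kappa$ up to an integer. For a small $\delta>0$ put

$$W(w)=\sum_{\delta\kappa\le r\le\kappa/\delta}\frac{w^r}{r+\kappa},\qquad F(w)=\Pi_A\Big(\frac{1-w}{1+w}\Big)W(w)=\sum_rF_rw^r.$$

Let $F_r^0$ be the coefficients of $w^\kappa W(w)$. They equal $1/r$ for $(1+\delta)\kappa\le r\le(1+1/\delta)\kappa$, and zero otherwise.

At $w=e^{it/\kappa}$, $|t|\le\pi\kappa$, summation by parts gives $|W|\le C/(1+|t|)$. By Lemma 4.2(ii), the factor $\Pi_A$ is bounded there and tends to $e^{it}=w^\kappa$ for each fixed $t$. Parseval's identity and dominated convergence give $\sum(F_r-F_r^0)^2=o(1/\kappa)$.

Clearly $F_r=0$ for $r<\delta\kappa$. The poles of $F$ have modulus at least $R/(R-1)$, so $|F|\le C^\kappa$ on a fixed circle of radius greater than one. Hence $|F_r|\le e^{-r/C'}$ for $r\ge C'\kappa$. It follows that, uniformly for $x$ in bounded sets,

$$\sum|F_r-F_r^0|r^x=o(\kappa^x),\qquad\sum(F_r-F_r^0)^2r^x=o(\kappa^{x-1}).\tag{4.6}$$

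Let $d_r=\Gamma(a+r)/\{r!\,\Gamma(a)\}$, and let $\mathcal L_r=L_r^{(a-1)}/d_r$ be the normalized Laguerre polynomials. They are orthogonal under $f_{a,1}$, with

$$E_{a,1}\mathcal L_r^2=1/d_r,\qquad E_{a,s}\mathcal L_r=(1-s)^r.$$

The generating function of the $L_r^{(a-1)}$ is $(1-w)^{-a}\exp\{-yw/(1-w)\}$. Cauchy's estimate on $|w|=1-1/(r+2)$ then gives $|\partial_a^i\mathcal L_r(y)|\le(r+2)^Ce^{y/2}$ for $i\le2$.

Set $\psi_a=\sum F_r\mathcal L_r$, so that $m(s)=F(1-s)$. Then (i) and (4.4) follow from (4.6) and the vanishing of $F_r$ below $\delta\kappa$. On $[1/R,1]$,

$$|m|\le Ce^{-A+o(A)}(1-1/R)^{\delta\kappa},$$

which proves (ii). Finally, $1/d_r\sim\Gamma(a)r^{1-a}$ and $\int_0^1v^{a-1}(1-v)^rdv\sim\Gamma(a)r^{-a}$. By (4.6), both left sides in (4.5) equal

$$\Gamma(a)\kappa^{-a}\Big\{\int_{1+\delta}^{1+1/\delta}t^{-a-1}dt+o(1)\Big\}.$$

This proves (4.5) when $\delta$ is small.

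*Model (P).* Choose $\omega\in C_c^\infty(1,\infty)$ with $0\le\omega(t)\le1/t$ and $a\int\omega(t)t^{-a}dt>1-\varepsilon/4$ for $a\in[a_1,a_2]$. Put $M_0(\sigma)=\int\omega(t)\Lambda(\sigma t)\,dt$. For $\operatorname{Re}\zeta>0$, its Mellin transform is

$$\hat M_0(\zeta)=\int_0^\infty\sigma^{\zeta-1}M_0(\sigma)\,d\sigma=\Gamma(\zeta)\Gamma(1+\zeta)\int\omega(t)t^{-\zeta}dt.$$

The last integral decreases faster than any power on vertical lines. By Stirling's formula and Mellin inversion, $M_0(v^2)$ extends analytically to $\operatorname{Re}v>0$, and smoothly to the boundary except at zero. There both $M_0(v^2)$ and $v\partial_vM_0(v^2)$ are bounded by $C_x|v|^{-2x}$ for every $x>0$.

On the positive axis, $e^{2v}M_0(v^2)$ decreases exponentially, by (4.1) and the support of $\omega$. The Phragmén–Lindelöf theorem in each quadrant therefore gives $|e^{2v}M_0(v^2)|\le C_x|v|^{-2x}$ on $\operatorname{Re}v\ge0$. Define

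$$M_A(v^2)=M_0(v^2)\,e^{2v}\,\Pi_A(v/\sqrt\kappa),\qquad m(s)=M_A(\kappa s).$$

Lemma 4.2(ii) shows that $|m|\le e^{-A}$ on $[1/R,1]$ for large $A$, and that $M_A\to M_0$ pointwise. It also gives $|M_A(v^2)|\le C_x|v|^{-2x}$ on the half-plane, which implies (4.4) by Cauchy's estimate. The same bound holds for $v\partial_vM_A(v^2)$ on the imaginary axis.

In the Mellin integral for $M_A$, rotate the path of $v$ to the positive or negative imaginary axis, according to the sign of $\operatorname{Im}\zeta$. One integration by parts yields

$$|\hat M_A(\zeta)|\le Ce^{-\pi|\operatorname{Im}\zeta|}/(1+|\operatorname{Im}\zeta|),$$

uniformly in $A$ and locally uniformly in $\operatorname{Re}\zeta>0$. Also $\hat M_A\to\hat M_0$ locally uniformly, by dominated convergence. Now set

$$\psi_a(y)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=x}\frac{\Gamma(a)\hat M_A(\zeta)}{\Gamma(a-\zeta)\Gamma(1+\zeta)}(\kappa y)^{-\zeta}\,d\zeta.$$

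The fraction is $O\{(1+|\operatorname{Im}\zeta|)^{-1-a}\}$, and differentiation in $a$ adds only logarithmic factors. The integral is therefore absolutely convergent, real and independent of $x>0$. The choice $x=a_1/8$ proves (i). Since

$$E_{a,s}Y^{-\zeta}=s^{-\zeta}\Gamma(a-\zeta)\Gamma(1+\zeta)/\Gamma(a),\qquad0<\operatorname{Re}\zeta<a,$$

Mellin inversion gives $E_{a,s}\psi_a=m(s)$, and (ii) follows.

On $\operatorname{Re}\zeta=a/2$ we have $|\Gamma(\zeta)|=|\Gamma(a-\zeta)|$. Plancherel's theorem on this line and dominated convergence give

$$\kappa^aE_{a,1}\psi_a^2\le a\kappa^a\int\psi_a^2y^{a-1}dy\to a\Gamma(a)^2\int\omega^2t^{1-a}dt\le\Gamma(a)^2.$$

Moreover, $\kappa^a\int_0^1v^{a-1}m(v)\,dv\to\hat M_0(a)>(1-\varepsilon/4)\Gamma(a)^2$. Both limits also hold along convergent sequences of values of $a$, hence uniformly. This proves (4.5). □

**Proof of Lemma 2.3.** Choose $\tau'\in(0,\tau)$ with $(\tau/\tau')^a<1+\varepsilon$. Take $\nu$ from Lemma 2.1 with $A=\tau'\log n$, and put

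$$\pi_t=(1-n^{-\tau}\|\nu\|)\delta_1+n^{-\tau}|\nu|-t\nu.$$

This is a probability measure for large $n$. Let $\epsilon_n=n^{\tau'-\tau}$, $\phi=\int(f_{a,s}/f_{a,1})\,d\nu(s)$ and $Q_t=p_t/f_{a+t,1}$. By (P1), uniformly in $t$ and $y$, we have $Q_t=1+O(\epsilon_n)$ and $\partial_tQ_t=-\phi+O(\epsilon_n)$. Hence

$$\partial_t\log p_t=(S_a-\phi)/Q_t+O(\epsilon_n)(1+|\log y|).$$

On $|\log y|\le\log^2n$, the ratio $p_t/f_{a,1}$ tends uniformly to one. The complement contributes less than any power of $1/n$ to the information, because $|\phi|\le Cn^{\tau'}$ and $\log Y$ has exponential tails. By Lemma 2.1 the information is at most $(1+o(1))/V(a,\tau'\log n)$, which suffices. □

**Proof of Lemma 2.4.** Multiply the responses by a constant $s_0<1$, and use Lemma 2.2 with $R/s_0$ in place of $R$ and $A=\tau\log N$. For $s_0$ near one, $V$ changes by a factor arbitrarily close to one. The scales are now at most $s_0$, so $EH(Y)^\lambda\le C$ for some $\lambda>2$.

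We begin with a pilot estimator based on small responses, in the spirit of Honoré (1990). Let $y_0=N^{-1/(2a_2+2)}$. Let $\tilde a$ be the projection on $[a_1,a_2]$ of

$$\log_2\big(\#\{Y_i\le2y_0\}/\#\{Y_i\le y_0\}\big),$$

with $\tilde a=a_1$ if the denominator vanishes. By (P2), the expected counts have ratio $2^a\{1+O(y_0)\}$. By Chernoff's bound, both counts have relative error at most $y_0$, except with probability $4\exp(-Ny_0^{a_2+2}/C)$. For every sufficiently small $c$, therefore, $P(|\tilde a-a|>N^{-c})\le\exp(-N^c)$.

Let $\Psi(b)=N^{-1}\sum\psi_b(Y_i)$. Define $\hat a_N$ as the smallest zero of $\Psi$ within $2N^{-c}$ of $\tilde a$, or as $\tilde a$ if there is none. The tail bound of the lemma follows.

Put $d=E\Psi'(a)$, and let $\bar s\ge1$ be the mean of $s^{-a}$ under the mixing law. By Lemma 2.2(i), replacing $\psi_a$ by $\psi_{a'}$ changes the moments in (ii) and (iii) by $O(A^C/N)$. For an arbitrarily small fixed $\varepsilon'$ we thus have

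$$|E\Psi(a)|\le A^CN^{-\tau},\qquad E\psi_a^2\le\frac{(1+\varepsilon')\bar s}{V(a,A)},\qquad d\ge\frac{(1-\varepsilon')\bar s}{V(a,A)}.\tag{4.7}$$

Let $\xi_0=\Psi(a)$, $\xi_1=\Psi'(a)-d$ and $\xi_2=N^{-1}\sum H(Y_i)-EH(Y)$. By the Marcinkiewicz–Zygmund inequality, each has $L^\lambda$ norm at most $A^CN^{-1/2}$. If $c$ is small, Markov's inequality shows that the event

$$\mathcal E=\{|\tilde a-a|\le N^{-c},\ \max_i|\xi_i|\le N^{-2c}\}$$

has probability at least $1-N^{-1-c}$.

On $\mathcal E$, for $|b-a|\le3N^{-c}$, we have $|\Psi'(b)-d|\le|\xi_1|+A^C|b-a|=o(d)$. So $\Psi$ has exactly one zero in this range. That zero is within $N^{-c}$ of $a$ and hence equals $\hat a_N$. The mean value theorem gives

$$|\hat a_N-a|\le(1+o(1))|\xi_0|/d,\qquad|\hat a_N-a+\xi_0/d|\le A^C(\xi_0^2+\xi_1^2).$$

The first inequality, (4.7) and $\tau>1/2$ give the mean squared error bound, since $\mathcal E^c$ contributes $O(N^{-1-c})$. The second gives the bias bound, since $E|\xi_0|1_{\mathcal E^c}\le A^C/N$ by the Cauchy–Schwarz inequality. □

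**Proof of Lemma 2.5.** Comparison with a Taylor polynomial shows that, on any unit interval,

$$\max_{i\le p}\|g^{(i)}\|_\infty\le C(\|g\|_2+[g]_\beta).\tag{4.8}$$

In particular $0<D_j<\infty$.

For (i), multiply a nearly extremal $g$ by $\chi(\cdot/T)$, where $0\le\chi\le1$ is a smooth cutoff equal to one near zero. By (4.8) and Leibniz's rule, the product has seminorm at most $1+o(1)$ as $T\to\infty$. Now multiply it by a constant slightly below one.

For (ii), let $D_{j,T}$ be the analogue of $D_j$ on $[-T,T]$. By (4.8) and the Arzelà–Ascoli theorem, $D_{j,T}\to D_j$. Using the Hahn–Banach theorem, extend the functional $(g,g)\mapsto g^{(j)}(0)$ to pairs $(g_1,g_2)$ with seminorm $\max(\|g_1\|_2,[g_2]_\beta)$. This gives $K\in L^2[-T,T]$ and $b\ge0$ with

$$\|K\|_2+b\le D_{j,T},\qquad\Big|\int Kg-g^{(j)}(0)\Big|\le b[g]_\beta.$$

Approximate $K$ in $L^2$ by $K_j\in C_c^\infty(-T,T)$ with the same moments up to order $p$. By Taylor's formula, $b$ increases by at most $C_T\|K_j-K\|_2$. □

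**Proof of Theorem 2.1.** Fix $a\in(a_1,a_2)$ and an interior point $x_0$ of $B$. Let $h=h_n(x_0,a)$, and take $g$ from Lemma 2.5(i). For $1\le l\le M=\lfloor1/(h\log^2n)\rfloor$ and signs $e_l=\pm1$, put

$$x_l=x_0+lh\log n,\qquad t_l(x)=Lh^\beta g\{(x-x_l)/h\},\qquad\theta_e=a+\sum_le_lt_l.$$

For large $n$ each $\theta_e$ lies in $\Sigma$. Indeed, two points at distance at most $h\sqrt{\log n}$ meet at most one bump, while for more distant points the Hölder quotient tends uniformly to zero.

Choose $\|g\|_2^2<\lambda<\lambda'<1$. Apply Lemma 2.3 with $\tau<\rho$ close to $\rho$, so that its information bound $I$ satisfies

$$\limsup I\,V(a,\rho\log n)\|g\|_2^2<\lambda.$$

For large $n$, $|t_l|\le n^{-\tau}$. Let $\bar P_e$ be the law under which $Y$ given $X=x$ has density $p_{\theta_e(x)-a}$. Give $e$ the uniform prior.

Call $l$ *regular* if $I\sum_it_l(X_i)^2\le2\lambda\log n/(2\beta+1)$. The sum has mean $(1+o(1))nf_X(x_0)L^2h^{2\beta+1}\|g\|_2^2$ and relative variance $O(1/(nh))$. So each $l$ is regular with probability tending uniformly to one. By Markov's inequality, at least $M/2$ indices are regular with probability tending to one. Condition on such a design.

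For a regular $l$, let $Q_+,Q_-,Q_0$ be the joint densities of the responses in the support of $t_l$, with $e_l$ replaced by $1,-1,0$. For either sign put $W_i=(p_{\pm t_l(X_i)}/p_0)^{1/2}(Y_i)-1$. Under $Q_0$ we have $EW_i=-EW_i^2/2$. The information bound, applied to the Hellinger distance, gives

$$\sum EW_i^2\le\frac I4\sum t_l(X_i)^2\le\frac{\lambda\log n}{2(2\beta+1)}.$$

By Lemma 2.3 and (P1), $\max|W_i|\to0$ in probability. The variances of $\sum W_i$ and $\sum W_i^21\{|W_i|\le1\}$ are $O(\log n)$. Therefore, uniformly over regular indices and designs,

$$\log\frac{Q_0}{Q_\pm}=-2\sum W_i+(1+o_P(1))\sum W_i^2\le\frac{(\lambda+o_P(1))\log n}{2\beta+1}.$$

It follows that $\int\min(Q_+,Q_-)\ge\frac12n^{-\lambda'/(2\beta+1)}$ for large $n$.

The signs are independent and govern independent groups of responses. The conditional probability that any rule recovers all of them is thus at most

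$$\big(1-\tfrac14n^{-\lambda'/(2\beta+1)}\big)^{M/2}.$$

This tends to zero, because $M=n^{1/(2\beta+1)+o(1)}$.

Under $\theta_e$ we have $w_{nj}(x_l)\sim D_jLh^{\beta-j}$ uniformly. The two possible values of $\theta_e^{(j)}(x_l)$ differ by $2Lh^{\beta-j}g^{(j)}(0)$. On the event in the theorem, choosing the value nearer to $T_n(x_l)$ therefore recovers every sign. So that event has $\bar P_e$-probability $o(1)$ for some $e$, uniformly in $T_n$. Lemma 4.1 supplies a smooth $\eta\in\mathcal H$ with the same property. □

**Proof of Theorem 2.2.** With $c$ from Lemma 2.4, choose $\rho'>\rho$ such that

$$\rho'(1-c)<\rho,\qquad(1-\rho')\min(\beta,1)>\rho',\qquad(\rho'/\rho)^{a_2}<1+\varepsilon.$$

This is possible because all three inequalities are strict at $\rho'=\rho$. Put $h_*=n^{2\rho-1}$ and $h(x)=h_n(x,\theta(x))$. Then $h(x)=h_*n^{o(1)}$, $\ell=o(h_*)$ and $n^{-\rho}=o(h(x)^\beta)$. All estimates below are uniform over $\Sigma\times\mathcal H$.

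With probability tending to one, $N(x)\sim n\ell f_X(x)$ uniformly. Condition on an allocation of the observations to cells with this property. The cells are then independent, and each contains a sample from a mixture. By (4.8), $\theta$ varies over a cell by at most $C\ell^{\min(\beta,1)}\le1/N(x)$. Thus Lemma 2.4 applies, with $a$ the value of $\theta$ at the midpoint.

Let $Z^\circ=Z$ where $|Z-a|\le3N^{-c}$, and $Z^\circ=a$ elsewhere. With probability tending to one, $Z=Z^\circ$ everywhere, and then $\hat h(x)/h(x)\to1$ uniformly. For $\xi=Z^\circ-EZ^\circ$ we have

$$EZ^\circ-\theta=o(n^{-\rho}),\qquad|\xi|\le Cn^{-c\rho'},\qquad E\xi(x)^2\le(1+3\varepsilon)\frac{V(\theta(x),\rho\log n)}{n\ell f_X(x)}.$$

Fix $j$. For $x\in B$ and $h(x)/2\le h\le2h(x)$, let

$$W(x,h)=\frac1h\int K_j\Big(\frac{u-x}h\Big)\xi(u)\,du,\qquad\sigma^2(x,h)=\frac{\|K_j\|_2^2\,V(\theta(x),\rho\log n)}{nhf_X(x)}.$$

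The variable $W$ is a sum of independent centred terms, one per cell. By the Cauchy–Schwarz inequality within cells, its variance is at most $(1+4\varepsilon)\sigma^2$. Each term is bounded by $Cn^{-c\rho'}\ell/h=\sigma n^{\rho'(1-c)-\rho+o(1)}$. Bernstein's inequality shows that

$$|W(x,h)|\le(1+3\varepsilon)\,\sigma(x,h)\{2\log(1/h_*)\}^{1/2}\tag{4.9}$$

fails with probability at most $2h_*^{1+2\varepsilon}$. The set of pairs $(x,h)$ has a net of mesh $h_*^{1+\varepsilon/2}$ with at most $h_*^{-1-\varepsilon}n^{o(1)}$ points. Hence (4.9) holds on the whole net with probability tending to one.

Bernstein's inequality and a union bound over cell endpoints also give, with probability tending to one,

$$\sup_J\Big|\int_J\xi\Big|\le h_*n^{-\rho+o(1)},$$

where $J$ ranges over intervals of length at most $C\max_xh(x)$. Incomplete cells contribute only $O(\ell n^{-c\rho'})$. The weight function of a pair $(x,h)$ differs from that of the nearest net point by a function of total variation $O(h_*^{-1+\varepsilon/2})$. Integration by parts therefore extends (4.9) to all pairs, with an added error $o(n^{-\rho})$.

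At $h=\hat h(x)$, the right side of (4.9) equals $(1+3\varepsilon+o(1))\|K_j\|_2L\hat h^\beta$. Applying Lemma 2.5(ii) to $v\mapsto\theta(x+\hat hv)$, we conclude that

$$\hat h^j|\hat\theta_j(x)-\theta^{(j)}(x)|\le\{b_j+(1+3\varepsilon)\|K_j\|_2+o(1)\}L\hat h^\beta\le(1+5\varepsilon)D_jL\hat h^\beta.$$

The bound on $\hat w_j$ follows from $\hat h(x)/h(x)\to1$. □

**Proof of Corollary 3.1.** The ratio $w_{nj}(x)/r_{nj}$ is of order

$$(\log n)^{\{q\theta(x)(\beta-j)-(2j+1)\}/(2\beta+1)}.$$

The first claim follows from Theorem 2.2. For the second, apply Corollary 2.1 to a subinterval $[a_1',a_2]$ with $qa_1'(\beta-j)>2j+1$. □

**Proof of Theorem 3.1.** The responses form a sample from a scale mixture. The upper bound is therefore Lemma 2.4 with $\tau\downarrow1/2$ and $\varepsilon\downarrow0$.

For the lower bound we may take $\hat a\in[a_1,a_2]$. Fix $a\in(a_1,a_2)$ and $\tau<1/2$. Let $Y$ be independent of $X$, with the density $p_t$ of Lemma 2.3. Give $t$ a prior density proportional to $\cos^2(\pi n^\tau t/2)$ on $|t|\le n^{-\tau}$; its Fisher information is $\pi^2n^{2\tau}$.

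The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk from below by the reciprocal of the sum of the mean sample information and the prior information. The Bayes risk is thus at least

$$\Big\{\frac{(1+\varepsilon)n}{V(a,\tau\log n)}+\pi^2n^{2\tau}\Big\}^{-1}\sim\frac{V(a,\tau\log n)}{(1+\varepsilon)n}.$$

Lemma 4.1 transfers this bound to the supremum over $\eta\in\mathcal H$. Also $V(a+t,\frac12\log n)\sim V(a,\frac12\log n)$ uniformly in $t$. Let $\tau\uparrow1/2$ and $\varepsilon\downarrow0$. □
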